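# When Does a Better Expert Give a Better Student? The Uniqueness of On-Policy Distillation Beyond Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A common post-training pipeline improves a large expert by reinforcement learning (RL) and distills it into a student that is too small to represent it. We ask which imitation learning rules guarantee that the RL step never makes the student worse. For KL-regularized RL, we prove that there is only one. On any Lipschitz-connected student class, including neural network classes, a rule that gives this guarantee and recovers realizable experts must return a global minimizer of the sequence-level reverse KL divergence. The rule is not assumed to minimize a loss or to be continuous. More generally, a smooth gradient method for training the expert admits such a rule on every compact class if and only if it is mirror ascent. Finally, the guarantee requires online access. On every capacity-limited class, an offline learner that can gain $\Delta$ from RL on the expert can also lose almost $\Delta/2$, even with full token-level logits. Online queries to a covered class transfer the full gain with vanishing loss.

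## 1 Introduction

Imitation learning (IL) is the standard way to pass the skills of a large language model to a smaller one. Supervised fine-tuning (SFT) fits the student to a fixed set of expert responses. On-policy distillation has the expert score the student's own responses, and it minimizes the reverse KL divergence [2, 12].

Zhang, Gai, Kim, Liu and Risteski [24] argue that the gap between these methods comes from *non-realizability*. They find no empirical gap when the student can represent the expert. When it cannot, they prove an offline lower bound for a constructed student class, and they give an alignment condition under which online IL succeeds. They also observe that a strong expert need not be a useful one.

Their analysis takes the online objective as given. A misspecified student must discard part of the expert's behavior, and each objective discards something different. The learner never sees the reward. Why should one way of discarding be better than all the others?

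In this work, we answer this by comparing the students of two experts, one obtained from the other by RL. The least one can ask of the pipeline is that **training the expert on a reward never lowers the student's value on that reward**. We call this property *monotonicity*. Between realizable experts it holds for every rule that recovers them, including SFT. Beyond realizability, we show that it determines the rule completely. Specifically:

1. **Reverse-KL distillation is the only monotone rule** (Section 4.1). This holds separately for each connected student class, among all maps from experts to students that recover realizable experts. That reverse KL is monotone is known. The converse is our main result.
2. **The expert's RL method determines the imitation objective** (Section 4.2). Among smooth gradient methods, only mirror ascent has a monotone rule for every compact class. Its mirror map supplies the shaping function that [24] leaves free.
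3. **Monotonicity requires online access** (Section 5). Our offline lower bound holds for every capacity-limited class and allows full logits. On classes covered by a base policy, an online learner is nearly monotone with a query budget independent of the expert.

## 2 Preliminaries

### 2.1 Problem Setting

We use the contextual bandit formulation of [24]. The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite, and the prompt distribution $\mathcal D$ has full support. For functions on $\mathcal X\times\mathcal Y$, write
$$\langle g,h\rangle=\mathbb E_{x\sim\mathcal D}\sum_y g(x,y)h(x,y),\qquad \operatorname{osc}(g)=\max_{x,y,y'}\,[g(x,y)-g(x,y')].$$
A reward $r$ takes values in $[0,1]$, and a policy $\pi$ has value $V_r(\pi)=\langle\pi,r\rangle$. The divergences $\mathrm{KL}$ and $\mathrm{TV}$ between policies are averaged over $x\sim\mathcal D$.

Let $\Omega$ be the set of policies with full support. Its tangent space $E$ consists of the functions that sum to zero over $y$ at every $x$. We write $\bar g$ for the orthogonal projection of $g$ onto $E$. Gradients and Hessians are taken in $E$.

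Experts are denoted by $p\in\Omega$. A student class is a nonempty set $\Pi\subseteq\Omega$, and $p$ is *realizable* if $p\in\Pi$. We call $\Pi$ *connected* if any two members are joined by a Lipschitz path in $\Pi$. This covers any softmax network that is locally Lipschitz in its weights, when the weights range over a convex set.

**Training the expert.** KL-regularized RL from $p$, with strength $\alpha>0$, maximizes $\alpha V_r(q)-\mathrm{KL}(q\|p)$ over all policies $q$. The solution is
$$(T_{\alpha r}p)(y\mid x)\propto p(y\mid x)\,e^{\alpha r(x,y)}.$$
Its value is at least $V_r(p)$.

### 2.2 Imitation Learning

**Definition 1 (Rule).** A *rule* is any map $A:\Omega\to\Pi$ from experts to students. It is *consistent* if $A(\pi)=\pi$ for all $\pi\in\Pi$.

A rule may use the whole expert distribution, but it does not see the reward. Population SFT minimizes $\mathrm{KL}(p\|\pi)$ over $\Pi$. Sequence-level on-policy distillation minimizes $\mathrm{KL}(\pi\|p)$. Both are consistent.

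**Definition 2 (Harm, gain and monotonicity).** Define
$$\operatorname{Harm}(A)=\sup_{p,r,\alpha}\big[V_r(A(p))-V_r(A(T_{\alpha r}p))\big],$$
$$\operatorname{Gain}(A)=\sup_{p,r,\alpha}\big[V_r(A(T_{\alpha r}p))-V_r(A(p))\big].$$
The rule is *monotone* if $\operatorname{Harm}(A)=0$. For a randomized finite-sample learner, we use the same definitions with $A(p)$ equal to its mean output.

## 3 Related Work

**Online versus offline IL.** The classical account of interaction concerns compounding errors [18], but log-loss behavior cloning is already worst-case optimal under realizability [11]. Rohatgi et al. [17] study misspecification in Hellinger distance. Besides [24], separations are known for noisy experts [21] and under value realizability [22]. Liu, Wei and Zimmert [14] give minimax rates for reverse-KL learning, and show that offline data suffice under a likelihood-ratio bound. Di et al. [10] compare the targets of forward and reverse KL for several experts. These works analyze specified objectives or learning goals. We derive the objective from a requirement on rewards.

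**Reverse KL and reward.** Minimizing reverse KL to $T_{\alpha r}p$ is the same as KL-regularized RL within the student class [13]. Recent work uses this to align distillation gradients with policy gradients [5, 23]. Monotonicity of Bregman projections is also known [7]. These facts give the easy direction of Theorem 1. Agrawal et al. [3] show that a reverse-KL step toward a higher-value expert can lower reward. Their expert is arbitrary and fixed, whereas we compare final students before and after RL on the expert.

**Characterization theorems.** The axioms of Shore and Johnson [20] and Csiszár [9] single out KL projection by relating answers across convex or linear constraint sets. Theorem 1 concerns one fixed, possibly nonconvex class.

The closest mathematics comes from mechanism design. A monotone map with finite range on a convex domain is cyclically monotone [19, 6], and so maximizes a linear objective with a fixed penalty [16]. This gives Theorem 1(b) for finite classes. For infinite ranges the implication fails, as planar rotations show. Our main technical step is to prove that consistency restores it for any range.

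## 4 Monotonicity Determines the Imitation Objective

### 4.1 Uniqueness of Reverse-KL Distillation

**A motivating example.** SFT can reverse the whole effect of RL. Take one prompt and responses in $\{0,1\}^H$, with $H$ a large multiple of four. The student emits independent $\mathrm{Bernoulli}(t)$ tokens. A response is correct if its fraction of ones is within $1/8$ of $1/4$ or of $3/4$.

For small $\eta$, let the expert put mass $(1-\eta)/2$ on each of the fractions $0$ and $1/2$, and mass $\eta/2$ on each of $1/4$ and $3/4$. An arbitrarily small perturbation gives it full support. SFT matches the mean fraction, so $t\approx1/4$ and the student is almost always correct. RL of suitable strength exchanges $\eta$ and $1-\eta$. The expert is now almost always correct. But $t\approx1/2$, so its student is almost always wrong.

Reverse KL avoids this because
$$\mathrm{KL}(\pi\|T_{\alpha r}p)=\mathrm{KL}(\pi\|p)-\alpha V_r(\pi)+\text{const}.$$
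Our main theorem shows that nothing else does.

> **Theorem 1 (Uniqueness of reverse-KL distillation).** Let $A:\Omega\to\Pi$ be a consistent rule.
>
> **(a)** If $\Pi$ is connected, then $A$ is monotone if and only if
> $$A(p)\in\arg\min_{\pi\in\Pi}\mathrm{KL}(\pi\|p)\quad\text{for every expert }p.$$
>
> **(b)** For arbitrary $\Pi$, the rule is monotone if and only if there is a function $c:\Pi\to\mathbb R$ such that
> $$A(p)\in\arg\min_{\pi\in\Pi}\{\mathrm{KL}(\pi\|p)+c(\pi)\}\quad\text{for every expert }p.$$
> Any such $c$ satisfies $c(\pi')-c(\pi)\le\mathrm{KL}(\pi\|\pi')$ for all $\pi,\pi'\in\Pi$.

Part (a) applies to SFT, to Hellinger and Jensen–Shannon minimization, to consistent token-level or clipped surrogates, and to procedures with no objective. If such a rule departs from reverse-KL minimization at even one expert, then some RL run on some expert hurts its student.

Part (b) covers finite classes. For example, restrict the weights of a network to a grid of spacing $h$ in a fixed box. Any two students are joined by $O(1/h)$ steps, each of divergence $O(h^2)$. Hence $c$ varies by only $O(h)$.

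The proof is in Appendices A.1 and A.2. In log-probability coordinates, a monotone rule is a monotone vector field. Consistency forces its curl to vanish wherever it is differentiable. This is not yet enough, because rules on nonconvex classes can jump. An area estimate shows that the curl has no singular part. The field is therefore the gradient of a convex function, and consistency identifies that function.

**Robustness.** The conclusion survives small violations of both hypotheses.

**Corollary 1.** Let $\Pi$ be compact and connected, let $\mathcal K\subset\Omega$ be compact, and let $\delta>0$. There is $\epsilon>0$ such that every rule with $\operatorname{Harm}(A)\le\epsilon$ and $\sup_{\pi\in\Pi}\mathrm{TV}(A(\pi),\pi)\le\epsilon$ satisfies
$$\mathrm{KL}(A(p)\|p)\le\min_{\pi\in\Pi}\mathrm{KL}(\pi\|p)+\delta\quad\text{for all }p\in\mathcal K.$$

Binary rewards also suffice, provided that prompts contain some detail the student cannot use.

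**Proposition 1.** Append to each prompt an independent uniform variable $z\in[0,1)$ that students ignore. Allow experts and rewards to be step functions of $z$. If a rule on these experts is monotone for $\{0,1\}$-valued rewards, then its restriction to $\Omega$ is monotone for all rewards.

Both statements are proved in Appendix A.3.

### 4.2 Beyond KL-Regularized RL

Theorem 1 assumes one model of expert training. We now let the training method vary as well.

A *gradient method* is a smooth map $G$ from $\Omega$ to symmetric positive definite operators on $E$. It trains the expert by the flow
$$\dot p_t=G(p_t)\,\bar r.$$
Since $\bar r=\nabla V_r$, the expert's value never decreases. Tabular softmax policy gradient is one example. Natural policy gradient is another, and it gives $p_t=T_{tr}p_0$. A rule is *$G$-monotone* if $V_r(A(p_t))$ is nondecreasing along every such trajectory in $\Omega$, for every $r$.

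> **Theorem 2 (Only mirror ascent can be distilled monotonically).** Suppose $\dim E\ge3$. The following are equivalent.
>
> 1. Every compact student class has a consistent $G$-monotone rule.
> 2. Every closed line segment in $\Omega$, taken as the student class, has such a rule.
> 3. $G$ is mirror ascent up to speed. That is, $G=\lambda\,(\nabla^2\Psi)^{-1}$ for smooth functions $\lambda>0$ and $\Psi$ on $\Omega$ with $\nabla^2\Psi\succ0$.
>
> Suppose these hold, $\nabla\Psi(\Omega)$ is convex, and $\Pi$ is connected. Then a consistent rule is $G$-monotone if and only if, for every $p$,
> $$A(p)\in\arg\max_{\pi\in\Pi}\Big\{\mathbb E_{x\sim\mathcal D}\,\mathbb E_{y\sim\pi(\cdot\mid x)}\big[\nabla\Psi(p)(x,y)\big]-\Psi(\pi)\Big\}.\tag{1}$$

Convexity of $\nabla\Psi(\Omega)$ means that any policy can be trained into any other using a single reward. When $G$ is not mirror ascent, the proof finds five consecutive RL runs, at least one of which must hurt the student. See Appendix A.4.

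Objective (1) averages an expert score over the *student's* responses. Take $\Psi(\pi)=\mathbb E_x\sum_yF(\pi(y\mid x))$ and $f=F'$. Then (1) is the online IL objective of [24] with shaping function $f$, minus the regularizer $\Psi$. Training gives
$$f(p_t(y\mid x))=\alpha\,r(x,y)+f(p_0(y\mid x))+b(x).$$
This is the signal decomposition of [24], and its residual is now identified as the score of the expert before RL.

The form of (1) does not by itself require interaction. For $f(t)=t$, its first term can be estimated from demonstrations. We show next that KL-regularized RL does require it.

## 5 Monotonicity Requires Online Access

### 5.1 An Information-theoretic Lower Bound for Every Student Class

Let $\mathcal Y=\mathcal V^H$ with $|\mathcal V|,H\ge2$. An *offline learner* receives $N$ independent expert demonstrations. It also receives the expert's full next-token distribution at every prefix of each demonstration. It may be randomized, and it outputs a member of $\Pi$.

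For a table of responses $d:\mathcal X\to\mathcal Y$, let $F_d$ be the set of pairs $(x,y)$ such that $y$ differs from $d(x)$ in at most one token. Each prompt has $m=1+H(|\mathcal V|-1)$ such responses. Define
$$\kappa(\Pi)=\min_d\,\sup_{\pi\in\Pi}\,\langle\pi,\mathbf 1_{F_d}\rangle.$$
This equals one when every expert is realizable. It is small as soon as there is one table that no student comes close to reproducing. For finite classes, Appendix A.5 shows that
$$\kappa(\Pi)\le\frac{\log2+\max_x\mathcal D(x)\cdot\log|\Pi|}{\log(|\mathcal V|^H/m)}.\tag{2}$$
So with uniform prompts, $\kappa$ is small whenever responses are long and the student has far fewer bits than a table.

> **Theorem 3 (Offline learners can lose half of what they can gain).** For every student class and every offline learner with any finite sample size $N$,
> $$\operatorname{Harm}(A)\ge\frac{\operatorname{Gain}(A)-\kappa(\Pi)}2.$$
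> More precisely, let $p_1,p_2$ be experts with all probabilities at least $e^{-L}$, and put $\Delta=\mathrm{TV}(A(p_1),A(p_2))$. Let $\gamma\in(0,1)$ and $\alpha$ satisfy
> $$1\le N\le\frac{\gamma}{2m}\,e^{\gamma\alpha-L}.$$
> Then there are $j\in\{1,2\}$ and a reward $r$ such that $V_r(T_{\alpha r}p_j)\ge1-2\gamma$, and yet
> $$V_r(A(T_{\alpha r}p_j))\le V_r(A(p_j))-\frac{\Delta-\kappa(\Pi)}2+2\gamma.$$

An offline learner that responds substantially to its expert thus needs a sample size exponential in the RL strength to avoid harm. The reason is that RL can concentrate the expert on responses the student cannot produce. The information about the student's options then lies in probabilities that demonstrations do not expose.

The lower bound in [24] uses the same mechanism on a constructed class, with samples only. Theorem 3 holds for every class and allows logits. It is compatible with the offline guarantees of [14], whose boundedness parameters grow with $\alpha$.

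### 5.2 A Finite-Sample Guarantee for Online IL

Let $\Pi$ be finite, and let $\pi^{\rm base}\in\Omega$ satisfy $\pi\le C\pi^{\rm base}$ pointwise for all $\pi\in\Pi$. As in [24], the learner queries expert probabilities on responses from the base policy. It draws $N$ prompts $x_i$ and two independent responses $y_i,y_i'$ for each. Define
$$\widehat L_\pi(g)=\frac1N\sum_{i=1}^N\frac{\pi(y_i\mid x_i)}{\pi^{\rm base}(y_i\mid x_i)}\big[g(x_i,y_i)-g(x_i,y_i')\big].$$
Given an expert $p$, the learner returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\Big\{\widehat L_\pi\big(\log(p/\pi^{\rm base})\big)-\mathrm{KL}(\pi\|\pi^{\rm base})\Big\}.\tag{3}$$
The expectation of this objective is $-\mathrm{KL}(\pi\|p)$ plus a constant. The second response cancels the expert's normalizing constant at each prompt.

> **Theorem 4 (Online queries transfer RL gains).** Let
> $$\epsilon_N=2\sqrt{\frac{2C\log|\Pi|}N}+\frac{4C\log|\Pi|}{3N}.$$
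> The learner (3) satisfies
> $$\operatorname{Harm}(A)\le\epsilon_N,\qquad \operatorname{Gain}(A)\ge\max_{\pi,\pi'\in\Pi}\mathrm{TV}(\pi,\pi')-2\epsilon_N.$$
> Moreover, for all $p,r,\alpha$ and $\pi^\star\in\Pi$,
> $$V_r(\pi^\star)-V_r(A(T_{\alpha r}p))\le\epsilon_N+\frac{\mathrm{KL}(\pi^\star\|p)-\min_{\pi\in\Pi}\mathrm{KL}(\pi\|p)+\epsilon_N\operatorname{osc}\big(\log(p/\pi^{\rm base})\big)}{\alpha}.\tag{4}$$

The proof is in Appendix A.6. The harm bound needs neither an alignment condition nor a bound on expert log-probabilities. In (4), the irreducible divergence between the expert and the class is subtracted. This explains how a student far from its expert can still be nearly optimal in its class.

Theorems 3 and 4 give a separation on the same classes. Coverage implies $\kappa(\Pi)\le Cm/|\mathcal V|^H$. When this is small, $O(C\log|\Pi|/\epsilon^2)$ online queries give nearly the largest possible gain with harm at most $\epsilon$. Every offline learner with that gain has harm at least about half as large, whatever its sample size.

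## 6 Conclusion and Discussion

Under realizability, all consistent imitation rules agree. Beyond it, requiring that RL on the expert never hurt the student selects a single objective. For KL-regularized RL this is the objective of sequence-level on-policy distillation, and no offline learner can reproduce its guarantee on a capacity-limited class.

These are worst-case results, so they do not say how often SFT reverses a gain in practice. Theorems 1 and 2 concern deterministic population rules and experts without capacity constraints. They do not cover updates that are nonlinear in the reward, such as normalization by a group's standard deviation. Theorem 1 identifies a global minimizer, which gradient training need not find. Theorem 4 assumes coverage of the whole class. Finally, Corollary 1 gives no explicit relation between $\epsilon$ and $\delta$, and finding one remains open.

## References

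1. G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.
2. R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.
3. R. Agrawal, J. Fein-Ashley and P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
5. R. Ardywibowo, A. Dalal and J. Jiao. A good self-teacher meets the student where they are. arXiv:2610.10447.
6. I. Ashlagi, M. Braverman, A. Hassidim and D. Monderer. Monotonicity and implementability. *Econometrica* 78, 2010.
7. H. Bauschke, X. Wang, J. Ye and X. Yuan. Bregman distances and Chebyshev sets. arXiv:0712.4030.
8. C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.* 67, 1909.
9. I. Csiszár. Why least squares and maximum entropy? *Ann. Statist.* 19, 1991.
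10. Q. Di et al. Understanding off- vs on-policy distillation. arXiv:2609.38666.
11. D. Foster, A. Block and D. Misra. Is behavior cloning all you need? *NeurIPS*, 2024.
12. Y. Gu, L. Dong, F. Wei and M. Huang. MiniLLM: Knowledge distillation of large language models. *ICLR*, 2024.
13. T. Korbak, E. Perez and C. Buckley. RL with KL penalties is better viewed as Bayesian inference. *Findings of EMNLP*, 2022.
14. H. Liu, C.-Y. Wei and J. Zimmert. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844.
15. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22, 1976.
16. R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.
17. D. Rohatgi et al. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
18. S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
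19. M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *EC*, 2005.
20. J. Shore and R. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inf. Theory* 26, 1980.
21. V. Sriraman, P. Liu, D. Hsu and A. Block. Behavior cloning is not all you need. arXiv:2606.30923.
22. L. Viano et al. When does on-policy interaction help? arXiv:2607.29617.
23. Y. Wang et al. On the generalization limitation of on-policy distillation for post-RL consolidation. arXiv:2611.05609.
24. H. Zhang, J. Gai, J. Kim, B. Liu and A. Risteski. When does online imitation learning help in LLM post-training? The role of (non-)realizability beyond horizon. arXiv:2606.30445.

## Appendix A: Proofs and Additional Results

### A.1 A Rigidity Lemma

Subtracting the uniform policy identifies $\Omega$ with an open convex subset of the unit ball of $E$. This changes neither differences of policies nor their inner products with elements of $E$.

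Let $\Psi$ be smooth on $\Omega$ with positive definite Hessian. Then $\nabla\Psi$ is a diffeomorphism onto an open set $U\subseteq E$. Write
$$D(\pi,p)=\Psi(\pi)-\Psi(p)-\langle\nabla\Psi(p),\pi-p\rangle.$$
On each compact subset of $\Omega$, we have $0\le D(\pi,p)\le K\|\pi-p\|^2$ for some $K$.

Suppose $A(p)$ minimizes $D(\cdot,p)+c$ over $\Pi$ for every $p$. Adding the optimality inequalities at $p$ and $p'$ gives
$$\langle A(p')-A(p),\nabla\Psi(p')-\nabla\Psi(p)\rangle\ge0\quad\text{for all }p,p'.\tag{5}$$
The following lemma is the converse.

**Lemma 1.** Let $U$ be convex, and let $A:\Omega\to\Pi$ be consistent and satisfy (5). There is a function $c:\Pi\to\mathbb R$ with the following property. If $p\in\Omega$ and $q\in\Pi$ satisfy
$$\langle A(p')-q,\nabla\Psi(p')-\nabla\Psi(p)\rangle\ge0\quad\text{for all }p'\in\Omega,\tag{6}$$
then $q$ minimizes $D(\cdot,p)+c$ over $\Pi$. In particular, this holds for $q=A(p)$. If $\Pi$ is connected, $c$ is constant.

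We use Mignot's theorem [15; see also 1]: if a map $a$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ satisfies $\langle a(u)-a(u'),u-u'\rangle\ge0$ for all $u,u'$, then it is differentiable almost everywhere. The area estimate in Step 3 is in the spirit of the Jacobian bounds in [1].

*Proof.* Define $a:U\to\Pi$ by $a(\nabla\Psi(p))=A(p)$. This map is monotone by (5) and has norm at most one. It is differentiable almost everywhere, and hence measurable.

**Step 1: an inequality for cycles.** Take $u_0,\dots,u_k=u_0$ in $U$, and put $a_i=a(u_i)$. Consistency gives $a(\nabla\Psi(a_i))=a_i$. Monotonicity between $u_{i+1}$ and $\nabla\Psi(a_i)$ therefore gives
$$\langle a_{i+1}-a_i,\;u_{i+1}-\nabla\Psi(a_i)\rangle\ge0.$$
Summing around the cycle,
$$\sum_i\langle a_i,u_{i+1}-u_i\rangle=-\sum_i\langle a_{i+1}-a_i,u_{i+1}\rangle\le-\sum_i\langle a_{i+1}-a_i,\nabla\Psi(a_i)\rangle=\sum_iD(a_{i+1},a_i).\tag{7}$$
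The last equality holds because the values of $\Psi$ telescope.

**Step 2: the derivative is symmetric wherever it exists.** Let $a$ have derivative $M$ at $u$. Apply (7) to $u_i=u+tv_i$, where $v_0,\dots,v_k=v_0$ is a fixed cycle. Divide by $t^2$ and let $t\to0$. The constant term $a(u)$ cancels around the cycle, leaving
$$\sum_i\langle Mv_i,v_{i+1}-v_i\rangle\le K\sum_i\|M(v_{i+1}-v_i)\|^2.$$
Here $K$ depends only on a neighborhood of $a(u)$.

Space the $v_i$ equally on the unit circle spanned by orthonormal vectors $e,e'$, and let $k\to\infty$. The right side is $O(1/k)$. The left side tends to a positive multiple of $\langle Me,e'\rangle-\langle Me',e\rangle$. This difference is therefore at most zero. Exchanging $e$ and $e'$ shows that it is zero.

**Step 3: the distributional curl vanishes.** Let $a_\epsilon=a*\rho_\epsilon$, where $\rho_\epsilon$ is a standard nonnegative mollifier of radius $\epsilon$. It is defined on the open convex set $U_\epsilon$ of points at distance more than $\epsilon$ from the complement of $U$. It is smooth and monotone, with norm at most one. Fix orthonormal coordinates and indices $i\ne j$, and put
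$$\chi_\epsilon=\partial_ia_\epsilon^j-\partial_ja_\epsilon^i.$$

Fix a closed coordinate cube $Q\subset U$, and take $\epsilon$ small enough that $Q\subset U_\epsilon$. Freeze all coordinates except $i$ and $j$. On the resulting square, $g=(a_\epsilon^i,a_\epsilon^j)$ is a monotone planar map. The symmetric part $S$ of its Jacobian is thus positive semidefinite. For $\delta>0$, the map $g+\delta\,\mathrm{id}$ is injective, and its Jacobian determinant is
$$\det(S+\delta I)+\chi_\epsilon^2/4>\chi_\epsilon^2/4.$$
Its image lies in a disc of radius $1+O(\delta)$. Changing variables and letting $\delta\to0$ shows that the integral of $\chi_\epsilon^2$ over the square is at most $16$. By Fubini's theorem, $\chi_\epsilon$ is bounded in $L^2(Q)$, uniformly in $\epsilon$.

If $a$ has derivative $M$ at $u$, then
$$\nabla a_\epsilon(u)-M=\int\big[a(u-v)-a(u)+Mv\big]\otimes\nabla\rho_\epsilon(v)\,dv=o(\epsilon)\cdot O(1/\epsilon)\to0.$$
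By Step 2, $\chi_\epsilon\to0$ almost everywhere. The $L^2$ bound gives uniform integrability, so $\chi_\epsilon\to0$ in $L^1(Q)$. Hence $\partial_ia^j-\partial_ja^i=0$ as a distribution on $U$. Its mollifications $\chi_\epsilon$ therefore vanish identically.

**Step 4: a potential.** Since $U_\epsilon$ is convex, $a_\epsilon=\nabla\Phi_\epsilon$ for a $1$-Lipschitz function $\Phi_\epsilon$. Normalize these functions to vanish at a common point. Along a subsequence, they converge locally uniformly to a function $\Phi$ on $U$.

Let $p,q$ satisfy (6), and put $u=\nabla\Psi(p)$. Fix $w\in U$ and write $u_t=u+t(w-u)$. For small $\epsilon$, this segment lies in $U_\epsilon$. For $\|v\|\le\epsilon$, (6) gives
$$\langle a(u_t-v)-q,\;t(w-u)-v\rangle\ge0.$$
Average over $v$ and use $\|a-q\|\le2$. For $0<t\le1$, this yields
$$\langle a_\epsilon(u_t)-q,w-u\rangle\ge-2\min\{\epsilon/t,\|w-u\|\}.$$
Integrating over $t$ and letting $\epsilon\to0$, we obtain
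$$\Phi(w)-\Phi(u)\ge\langle q,w-u\rangle\quad\text{for all }w\in U.\tag{8}$$

**Step 5: the penalty.** Define $R(\pi)=\sup_{w\in U}\{\langle\pi,w\rangle-\Phi(w)\}$. By (8),
$$R(q)=\langle q,u\rangle-\Phi(u).$$
Every $\pi\in\Pi$ satisfies (6) with $p=q=\pi$, so $R$ is finite on $\Pi$. By definition, $\langle\pi,u\rangle-R(\pi)\le\Phi(u)$ for all $\pi$, and equality holds at $q$. Thus $q$ minimizes $D(\cdot,p)+c$, where $c=R-\Psi$.

Taking $p=q=\pi'$ gives $c(\pi')-c(\pi)\le D(\pi,\pi')$. Along a Lipschitz path $(\pi_t)$ in $\Pi$, it follows that $|c(\pi_t)-c(\pi_s)|=O(|t-s|^2)$. So $c$ is constant along the path. ∎

### A.2 Proof of Theorem 1

Let $\Psi$ be negative entropy, averaged over prompts. Then $D=\mathrm{KL}$, $\nabla\Psi(p)=\overline{\log p}$, and $U=E$. Moreover,
$$\nabla\Psi(T_{\alpha r}p)=\nabla\Psi(p)+\alpha\bar r.$$
Every nonzero $e\in E$ equals $\alpha\bar r$ for $\alpha=\operatorname{osc}(e)$ and the reward $r(x,y)=[e(x,y)-\min_{y'}e(x,y')]/\alpha$. Thus monotonicity is equivalent to (5).

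Both equivalences now follow from Lemma 1 and the observation preceding it. For any $c$ as in part (b), optimality of $A(\pi')=\pi'$ gives $c(\pi')\le\mathrm{KL}(\pi\|\pi')+c(\pi)$. ∎

### A.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Suppose the claim fails. Then there are rules $A_k$ satisfying the hypotheses with $\epsilon=1/k$, and experts $p_k\in\mathcal K$ at which their excess divergence is more than $\delta$. Write $u=\overline{\log p}$ and $u'=\overline{\log p'}$. By Appendix A.2,
$$\langle A_k(p')-A_k(p),u'-u\rangle\ge-\operatorname{osc}(u'-u)/k\quad\text{for all }p,p'.$$

Take limits along one nonprincipal ultrafilter. They exist because $\Pi$ and $\mathcal K$ are compact. The pointwise limit $A=\lim A_k$ is consistent and satisfies (5). The limits $p=\lim p_k$ and $q=\lim A_k(p_k)$ satisfy (6). By Lemma 1, $q$ minimizes $\mathrm{KL}(\cdot\|p)$ over $\Pi$. By continuity, its excess divergence is at least $\delta$, a contradiction. ∎

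*Proof of Proposition 1.* First let $r$ take values in $\{0,1/k,\dots,1\}$. For $0\le i<k$, define the binary reward
$$r_i(x,z,y)=\mathbf 1\big[(z+i/k)\bmod1<r(x,y)\big].$$
Then $\sum_ir_i=kr$, so $T_{\alpha r}$ is the composition of the maps $T_{(\alpha/k)r_i}$. Also $V_{r_i}=V_r$ on $\Pi$. None of the $k$ steps lowers the student's value $V_r$.

A general $r$ is a convex combination of at most $|\mathcal X||\mathcal Y|+1$ such grid rewards, each within $1/k$ of $r$ pointwise. Apply the corresponding tilts in succession. Each lowers the student's value $V_r$ by at most $2/k$. Letting $k\to\infty$ proves the claim. ∎

### A.4 Proof of Theorem 2

Rescaling the reward rescales time, so every $e\in E$ is an admissible training direction. Write $X_e(p)=G(p)e$.

**(3) implies (1), and the final statement.** Along a trajectory, $\frac{d}{dt}\nabla\Psi(p_t)=\lambda(p_t)\bar r$. On a compact class, let $A(p)$ minimize $D(\cdot,p)$. This rule is consistent, and it is $G$-monotone by (5).

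If $U$ is convex, every segment in $U$ is the image of a trajectory, so $G$-monotonicity is equivalent to (5). Lemma 1 then gives the final statement, because maximizing (1) is the same as minimizing $D(\cdot,p)$.

**(1) implies (2)** because segments are compact.

**(2) implies (3).** Fix $p$, and define the alternating bilinear map
$$B(a,b)=G(p)^{-1}[X_a,X_b](p),\qquad a,b\in E,$$
where $[\cdot,\cdot]$ is the Lie bracket.

*Step 1: $B(a,b)\in\operatorname{span}(a,b)$.* We adapt Carathéodory's accessibility argument [8]. If the claim fails, there is $v\perp a,b$ with $\langle v,B(a,b)\rangle=-\sigma<0$. Choose $\eta>0$ with $\eta\langle v,G(p)^{-1}v\rangle<\sigma$.

Starting at $p$, train for time $s$ in each of the directions $a,b,-a,-b$. By the commutator formula, the endpoint is
$$q_s=p+s^2G(p)B(a,b)+O(s^3).$$
By the inverse function theorem, any $q,q'$ near $p$ are joined by a unit-time run in a direction $e(q,q')$. This direction depends smoothly on its arguments and satisfies
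$$e(q,q')=G(p)^{-1}(q'-q)+O\big(\|q-p\|^2+\|q'-p\|^2\big).$$
Put $p'=p-\eta s^2v$. Then
$$\langle v,e(q_s,p')\rangle=s^2\big(\sigma-\eta\langle v,G(p)^{-1}v\rangle\big)+O(s^3),$$
which is positive for small $s>0$.

Fix such an $s$. Add a small positive multiple of $v$ to each of the first four directions, and adjust the fifth run so that it still ends at $p'$. By continuity, we obtain five runs from $p$ to $p'$, each with a direction $e$ satisfying $\langle v,e\rangle>0$.

Now let $\Pi$ be the segment $[p',p]$. Write a consistent $G$-monotone rule as $A(q)=p+\tau(q)v$. The function $\tau$ cannot decrease during any of the five runs. But consistency gives $\tau(p)=0$ and $\tau(p')=-\eta s^2$, a contradiction.

*Step 2: the form of $B$.* Let $n=\dim E$. For $a\ne0$, the map $B(a,\cdot)$ sends $a$ to zero. It induces a map on $E/\mathbb Ra$ for which every nonzero vector is an eigenvector. The induced map is therefore the scalar
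$$\beta(a)=\operatorname{tr}B(a,\cdot)/(n-1).$$
This scalar is linear in $a$ and smooth in $p$. By antisymmetry,
$$B(a,b)=\beta(a)b-\beta(b)a.$$

*Step 3: integration.* Define an $E$-valued one-form $\omega$ by $\omega(X_e)=e$, so that $\omega=G^{-1}dp$. Define a scalar one-form $\theta$ by $\theta(X_e)=\beta(e)$. Since $\omega(X_e)$ is constant,
$$d\omega(X_a,X_b)=-\omega([X_a,X_b])=-B(a,b).$$
Thus $d\omega=-\theta\wedge\omega$. Differentiating again gives $d\theta\wedge\omega=0$.

The components $\omega_1,\dots,\omega_n$ form a coframe. For any $i\ne j$ there is a third index $k$, since $n\ge3$. The equation $d\theta\wedge\omega_k=0$ shows that the coefficient of $\omega_i\wedge\omega_j$ in $d\theta$ is zero. Hence $d\theta=0$.

As $\Omega$ is convex, $\theta=d\log\lambda$ for a smooth $\lambda>0$. Then $d(\lambda\omega)=0$, so $\lambda G^{-1}$ is the Jacobian of a map $\Omega\to E$. This Jacobian is symmetric and positive definite. The map is therefore $\nabla\Psi$ for some $\Psi$ with $\nabla^2\Psi=\lambda G^{-1}\succ0$. ∎

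### A.5 Proof of Theorem 3

Let $d$ attain $\kappa=\kappa(\Pi)$, and write $F=F_d$. Let $S_1$ be the set of pairs where $A(p_1)>A(p_2)$, and let $S_2$ be its complement. Then
$$\langle A(p_1),\mathbf 1_{S_1}\rangle+\langle A(p_2),\mathbf 1_{S_2}\rangle=1+\Delta.$$

**The rewards.** Outside $F$, set $r_j=(1-\gamma)\mathbf 1_{S_j}$. At each prompt, the trained expert $p_j'=T_{\alpha r_j}p_j$ is proportional to the weights
$$w_j=p_j\,e^{\alpha(r_j-1+\gamma)}.$$
Outside $F$, we have $w_j\le p_j$. We define $r_j$ on $F$ by choosing its weights.

Fix $x$. Group the responses other than $d(x)$ by the first position where they differ from $d(x)$ and by the token at that position. This gives $m-1$ branches. Each branch contains exactly one response in $F$, and its other responses have total weight less than one. Give that response the weight in $(1,2]$ that makes the branch total equal to $2$. Give $d(x)$ the weight $W=2mN/\gamma$.

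On $F$ we then have $1\le w_j/p_j\le We^L\le e^{\gamma\alpha}$. Hence $r_j\in[1-\gamma,1]$ on $F$, and both rewards are valid.

**The observations.** Both trained experts give $d(x)$ probability
$$\frac{W}{W+2(m-1)}\ge1-\frac\gamma N.$$
In particular, $V_{r_j}(p_j')\ge1-2\gamma$. The two experts also give the same probability to each branch. So their next-token distributions agree at every prefix of $d(x)$.

With probability at least $1-\gamma$, all $N$ demonstrations have $y_i=d(x_i)$. Conditional on this event, the learner's entire input has the same law under both experts. Let $q$ be its conditional mean output.

**The loss.** Pointwise, $r_1+r_2\le1+\mathbf 1_F$. Since $q$ is a mixture of students, $V_{r_1}(q)+V_{r_2}(q)\le1+\kappa$. Accounting for the complementary event,
$$\sum_{j=1}^2V_{r_j}(A(p_j'))\le1+\kappa+2\gamma.$$
On the other hand, $r_j\ge(1-\gamma)\mathbf 1_{S_j}$ everywhere, so
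$$\sum_{j=1}^2V_{r_j}(A(p_j))\ge(1-\gamma)(1+\Delta)\ge1+\Delta-2\gamma.$$
For at least one $j$, the value therefore falls by at least $(\Delta-\kappa)/2-2\gamma$.

For any $N,p_1,p_2,\gamma$, the condition on $\alpha$ holds once $\alpha$ is large. Also $\operatorname{Gain}(A)\le\sup_{p_1,p_2}\Delta$, because rewards lie in $[0,1]$. Taking the supremum and letting $\gamma\to0$ proves the first claim. ∎

**Bounds on $\kappa$.** Choose the responses $d(x)$ independently and uniformly. For fixed $\pi$, let $Z_x$ be the probability that $\pi(\cdot\mid x)$ assigns to $F_d$. These variables are independent, lie in $[0,1]$, and have mean $\nu=m/|\mathcal V|^H<1$. Applying this to $\pi^{\rm base}$ gives $\kappa\le C\nu$ under coverage.

For (2), put $\ell=\log(1/\nu)$ and $s=1/\max_x\mathcal D(x)$. Convexity gives $\mathbb Ee^{\ell Z_x}\le1+\nu e^\ell=2$. Since $s\mathcal D(x)\le1$, Jensen's inequality gives
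$$\mathbb E\exp\Big(\ell s\sum_x\mathcal D(x)Z_x\Big)\le\prod_x2^{s\mathcal D(x)}=2^s.$$
Summing over $\Pi$ and applying Jensen's inequality again,
$$\mathbb E\max_{\pi\in\Pi}\langle\pi,\mathbf 1_{F_d}\rangle\le\frac{s\log2+\log|\Pi|}{\ell s}.$$
Some $d$ does at least as well as this average, which proves (2). ∎

### A.6 Proof of Theorem 4

We use Bernstein's maximal inequality [4, Chapter 2]. Suppose each of $k$ variables is an average of $N$ independent centered terms, each with variance at most $v$ and absolute value at most $b$. Then their expected maximum is at most $\sqrt{2v\log k/N}+b\log k/(3N)$.

The estimator $\widehat L_\pi(g)$ is linear in $g$, vanishes on functions of $x$ alone, and has mean $\langle\pi-\pi^{\rm base},g\rangle$. If $\operatorname{osc}(g)\le1$, its terms have absolute value at most $C$ and second moment at most $C$. Define
$$\xi(g)=\max_{\pi,\pi'\in\Pi}\big\{\widehat L_\pi(g)-\widehat L_{\pi'}(g)-\langle\pi-\pi',g\rangle\big\}.$$
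Apply the maximal inequality to both signs, with $v=C$ and $b=2C$, and rescale. This gives
$$\mathbb E\,\xi(g)\le\epsilon_N\operatorname{osc}(g).\tag{9}$$

**Harm.** Run the learner on $p$ and on $T_{\alpha r}p$ with the same prompts and responses. Call the outputs $\hat\pi$ and $\hat\pi'$. The two objectives differ by $\alpha\widehat L_\pi(r)$. Adding their optimality inequalities gives $\widehat L_{\hat\pi'}(r)\ge\widehat L_{\hat\pi}(r)$. Hence
$$V_r(\hat\pi)-V_r(\hat\pi')\le\xi(r).$$
Taking expectations and using (9) gives $\operatorname{Harm}(A)\le\epsilon_N$.

**Suboptimality.** Put $g=\log(p/\pi^{\rm base})$, so that $\langle\pi,g\rangle-\mathrm{KL}(\pi\|\pi^{\rm base})=-\mathrm{KL}(\pi\|p)$. Optimality of $\hat\pi'$ against $\pi^\star$ gives
$$0\le\alpha\big[V_r(\hat\pi')-V_r(\pi^\star)\big]+\mathrm{KL}(\pi^\star\|p)-\mathrm{KL}(\hat\pi'\|p)+\xi(g)+\alpha\,\xi(r).$$
Bound $\mathrm{KL}(\hat\pi'\|p)$ below by its minimum over $\Pi$, take expectations, and apply (9). This proves (4).

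**Gain.** Let $\pi_1,\pi_2$ attain the TV diameter of $\Pi$, and put $r=\mathbf 1[\pi_1>\pi_2]$. The expert $p=T_{\alpha(1-r)}\pi^{\rm base}$ satisfies $T_{2\alpha r}p=T_{\alpha r}\pi^{\rm base}$. Apply (4) from the starting point $\pi^{\rm base}$, once with reward $1-r$ and once with reward $r$. As $\alpha\to\infty$,
$$V_r(A(p))\le V_r(\pi_2)+\epsilon_N+o(1),\qquad V_r(A(T_{2\alpha r}p))\ge V_r(\pi_1)-\epsilon_N-o(1).$$
Subtracting gives $\operatorname{Gain}(A)\ge\mathrm{TV}(\pi_1,\pi_2)-2\epsilon_N$. ∎
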